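\documentclass{article}

\usepackage{a4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\Na}{N^{\mathrm{a}}}
\newcommand{\Nw}{N^{\mathrm{w}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Closing the simulation--reality gap of deep\\ Optical Neural Networks from their output alone}
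\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An Optical Neural Network (ONN) trained \emph{in silico} loses performance on hardware, because the weights, activation functions and noise of the chip differ from those of the model.
\emph{In situ} fine-tuning is known to give some improvement when one noise level is slightly wrong.
We prove that the whole gap can be closed, at any depth, by measuring only the final output.

In our model, each weight has its own unknown response curve, and each neuron has its own unknown saturating activation function and noise.
We require linear bias controls that can saturate a neuron, and a width at least logarithmic in the depth.
For an ONN with $D$ neurons and $p$ weights, and target rows of bounded norm, we set every weight to within $\delta$ of its target using $\tO(p+D/\delta^2)$ forward passes.
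This is optimal up to logarithmic factors.
With polynomially many passes we also learn a digital twin that is accurate in total variation for all inputs and all settings.
A global minimizer for the twin is therefore nearly a global minimizer for the chip.

At depth $L$ the algorithm uses $\tO(L)$ rounds of feedback, which is also nearly optimal.
With $r$ rounds and width $n$, any method can need $e^{\Omega(L/r)}/n$ passes just to beat random guessing by a constant margin.
In particular, no search along precomputed directions can efficiently correct general fabrication errors.
\end{abstract}

\section{Introduction}

Optical Neural Networks (ONNs) offer fast inference at a low energy cost.
They are commonly trained \emph{in silico}, after which the parameters are copied to a chip.
The chip, however, is not the model.
Its phase shifters have unknown offsets, its weights depend nonlinearly on their controls, and its neurons differ from one another in shape and in noise.
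The effect of these errors grows with depth, and it is a central obstacle for physical neural networks \cite{wright,momeni}.

One remedy is to fine-tune \emph{in situ}.
The simplest interface for this is inference: choose the settings and an input, and read the output.
Kosmella, Stabile and Sanders \cite{gift} designed Gradient-Informed Fine-Tuning (GIFT) for this interface.
GIFT computes one direction \emph{in silico} and searches along it on the chip.
They prove that it lowers the loss when the only error is a moderately misspecified noise level.
They hypothesize that it may also correct mapping and fabrication errors, and they leave other noise models and device-specific distortions open.

Behind that hypothesis lies a more basic question.
\emph{Can measurements of the output alone recover all of the performance that a chip is capable of, and at what cost?}
There are reasons to expect an exponential cost.
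The loss is nonconvex, and there are as many unknown errors as there are weights.
Moreover, an early layer can be seen only through many noisy and miscalibrated layers, which may weaken its signal exponentially.

In this paper we answer the question for a broad extension of the model in \cite{gift}.
The gap can be closed at polynomial cost.
For the task of setting the weights, we determine the number of forward passes and the number of rounds of feedback up to logarithmic factors.
The method works from the output towards the input, and turns the layers that it has already calibrated into a detector for the next one.

\subsection{Summary of results}

The chip has depth $L$, width $n$ and one output $\Phi$.
It thus has $D=(L-1)n+1$ neurons and $p=nD$ weights.
A practitioner chooses an input $x$, biases $b$, and a control $u$ for each weight.
The weight then equals $g(u)$ for an unknown curve $g$, which differs from weight to weight and need not be monotone.
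The activation function and the noise of each neuron are unknown as well.
No error is assumed to be small, and no hidden neuron can be observed.

Section~\ref{sec:prelim} states the assumptions \ref{A1}--\ref{A3} on the chip, and the requirements \ref{B1}--\ref{B2} on its width and bias range.
The notation $\tO$ hides powers of $\log(p/\delta)$ or $\log(p/\eps)$, and constants that depend on the regularity parameter $\kappa$ in those assumptions.

\subsubsection{Result 1: The chip can be programmed in a nearly linear number of passes}

Our first result is Algorithm~\ref{alg}.
Its subroutine $\textsc{Tune}(\ell,i,w,\delta)$, given in Section~\ref{sec:tune}, finds controls that bring the weights entering neuron $i$ of layer $\ell$ within $\delta$ of a target row $w$.

\begin{algorithm}[hbtp]
\caption{Backward calibration}
\label{alg}
\begin{algorithmic}[1]
\Require Target weights $w\in[-1,1]^p$ and an accuracy $\delta$
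\For{$\ell=L,L-1,\dots,1$}
\For{each neuron $i$ of layer $\ell$, in separate passes but in the same rounds}
\State Use the stored controls to put the layers above $\ell$ in readout mode
\State Store $\textsc{Tune}(\ell,i,\one,1/2)$ \Comment{controls for ``on''}
\State Store $\textsc{Tune}(\ell,i,\mathbf{0},n^{-1/2})$ \Comment{controls for ``off''}
\State $u^{(\ell)}_i\gets\textsc{Tune}(\ell,i,w^{(\ell)}_i,\delta)$
\EndFor
\EndFor
\State \Return $u$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:program}
Assume \ref{A1}--\ref{A3} and \ref{B1}--\ref{B2}.
Let $w\in[-1,1]^p$ and $\delta\in(0,1/10]$.
With probability at least $1-1/p$, Algorithm~\ref{alg} returns controls for which every weight is within $\delta$ of its target.
It uses
\begin{equation}
\label{eq:cost}
\tO\Bigl(p+\frac{D+\|w\|_2^2}{\delta^2}\Bigr)
\end{equation}
forward passes in $\tO(L)$ rounds.
It runs in polynomial time and reads only the sign of the output.
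\end{theorem}

In the usual scaling of a neural network, weights are of order $n^{-1/2}$, so that $\|w\|_2^2=O(D)$.
A fixed relative precision then costs only polylogarithmically many passes per weight, whatever the depth.

For the model of \cite{gift} we obtain the following consequence.
Let $M_s(x,w,b)$ denote the network with exact weights $w$, biases $b$, one common activation function $\sigma$, and all noise terms distributed as $\Normal(0,s^2)$.

\begin{corollary}
\label{cor}
Assume \ref{A1}--\ref{A3} and \ref{B1}--\ref{B2}, and let $\eps\in(0,1)$.
Suppose that $\sigma$ is odd and that the chip equals $M_{s_t}$, with $s_t$ unknown, apart from unknown response curves and unknown bias offsets of size at most $\kappa$.
Then each of the following holds with probability at least $1-1/p$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item
$\tO(p^2/\eps^2)$ passes give an $\hat s$ with $\TV(M_{\hat s},M_{s_t})\le\eps$ for all $x,w,b$.
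\item
Given $w\in[-1,1]^p$ and $\|b\|_\infty\le b_{\max}-\kappa$, a further $\tO((1+\|w\|_2^2/D)\,p^2/\eps^2)$ passes give a setting of the chip with $\TV(\Phi,M_{s_t}(x,w,b))\le\eps$ for all $x$.
\end{enumerate}
\end{corollary}

\subsubsection{Result 2: The whole simulation--reality gap can be closed}

If the activation functions or noise distributions are also wrong, then the target weights are themselves suboptimal.
Our second result removes this error too, without a parametric model of the neurons.

\begin{theorem}
\label{thm:twin}
Assume \ref{A1}--\ref{A3} and \ref{B1}--\ref{B2}, and let $\eps\in(0,1)$.
There is a procedure, with time and number of passes polynomial in $p/\eps$, that returns an efficiently samplable noisy network $\widehat M$ such that, with probability at least $1-1/p$,
\begin{equation}
\label{eq:twin}
\sup_{x,u,b}\ \TV\bigl(\Phi(x,u,b),\widehat M(x,u,b)\bigr)\le\eps .
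\end{equation}
\end{theorem}

The degree of the polynomial is an absolute constant.
It is large (our proof gives $43$), and we have not tried to reduce it.

One twin serves all tasks.
Take any data distribution and any loss with values in $[0,1]$, and let $\mathcal J$ and $\widehat{\mathcal J}$ be the expected losses of the chip and the twin.
By \eqref{eq:twin}, every $\eps$-minimizer $(\hat u,\hat b)$ of $\widehat{\mathcal J}$ satisfies
\begin{equation}
\mathcal J(\hat u,\hat b)\le\inf_{u,b}\mathcal J(u,b)+3\eps .
\end{equation}
The squared loss of \cite{gift} with labels in $[-1,1]$ is covered as well.
Both outputs have fourth moment $O((n+b_{\max})^4)$, so a maximal coupling and the Cauchy--Schwarz inequality give $|\mathcal J-\widehat{\mathcal J}|=O((n+b_{\max})^2\sqrt\eps)$.
Minimizing $\widehat{\mathcal J}$ is ordinary \emph{in silico} training.
It may be computationally hard, but it needs no further access to the chip.

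\subsubsection{Result 3: The numbers of passes and rounds are nearly optimal}

The next two theorems allow unlimited computation and access to the full real-valued output.
In both, $s>0$ is a known noise level, and $c,C>0$ depend only on $s$.

\begin{theorem}
\label{thm:passes}
Let $n\ge\max\{2,\log L\}$, $\delta\in(0,1/10]$ and $w\in[-1,1]^p$.
Consider the chips that equal $M_s$ with $\sigma=\tanh$, except that each weight has a response curve $g(u)=6u-3+\theta$ with its own unknown $|\theta|\le10\delta$.
Suppose that on each of these chips, a procedure with $T$ passes sets all weights within $\delta$ of $w$ with probability at least $0.99$.
Then
\[
T\ge\frac{c}{\log n}\Bigl(p+\frac{D}{\delta^2}\Bigr).
\]
\end{theorem}

This matches \eqref{eq:cost} for every $\delta$ when $\|w\|_2^2=O(D)$.

\begin{theorem}
\label{thm:rounds}
Consider the chip that equals $M_s$ with $\sigma=\sign$, except that its response curves are
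$g^{(\ell)}_{ij}(u)=2\gamma^{(\ell-1)}_j\cos(\pi u)$.
Here $\gamma^{(0)}=\one$, and the other $\gamma^{(\ell)}_j$ are unknown independent uniform signs.
Let a procedure use $T$ passes in $r$ rounds and then choose a setting.
On every classification task with two equally likely labels $\pm1$, the expected accuracy of $\sign\Phi$ is at most
\begin{equation}
\label{eq:rounds}
\tfrac12+C(T+1)\,n\,e^{-cL/(r+1)} .
\end{equation}
\end{theorem}

The only defect of this chip is a phase error of $0$ or $\pi$ behind each hidden neuron.
Under \ref{B1}, once its weights are set near $1$, it distinguishes the inputs $\pm\one$ with error $e^{-\Omega(n)}$; see the proof of Lemma~\ref{lem:detector}.
A procedure with the guarantee of Theorem~\ref{thm:program} or~\ref{thm:twin} therefore needs $r+1=\Omega(L/\log(nT))$.

The candidates of GIFT are fixed before the chip is used, so they can all be evaluated in one round.
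The same holds for fitting a twin to a fixed set of probes.
By \eqref{eq:rounds}, such methods cannot efficiently correct general fabrication errors.
Theorem~\ref{thm:rounds} concerns large errors, and it does not exclude that these methods help when the errors are small.

\subsubsection{Conceptual explanation}

A large bias forces a neuron to output $\pm1$ plus noise, whatever its weights are.
We can thus write a known pattern into a hidden layer before that layer has been calibrated.
Reading is harder, because the signal has to cross all later layers.
If their weights are all positive, however, then each layer takes a majority vote on the previous one, and a bit reaches the output almost surely.
Making the weights positive needs only a rough calibration.
This explains both the backward order and the need for many rounds.

The detector built in this way has an unknown gain and an unknown threshold.
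Computing these from earlier estimates could multiply the errors at every layer.
We instead use it as a null detector: we subtract the desired weighted sum through the bias, and ask only for the sign of what remains.
Errors in the detector then affect the number of passes, but not the value to which a weight is tuned.

\subsubsection{Example for the assumptions}

\begin{example}
Let each weight be set by a phase shifter, $g(u)=a\cos(2\pi u+\theta)+a'$, with an arbitrary unknown phase $\theta$ and unknown $a\ge2+|a'|$.
Let each hidden neuron have activation function $\tanh(\alpha z)$ with unknown $\alpha>0$.
Let its weighting noise be Gaussian, uniform or Laplace, with unknown mean and scale.
Then \ref{A1} and \ref{A2} hold, with a constant $\kappa$ that depends only on upper bounds for $a$, $\alpha$, $1/\alpha$, and the sizes of the means and scales.
\end{example}

\subsection{Related literature}

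\paragraph{Fine-tuning of physical neural networks}
Physics-aware training \cite{wright}, on-chip perturbation methods \cite{bandyopadhyay} and adaptation from a few output probes \cite{lcap} are supported by experiments or simulations; see \cite{momeni} for a survey.
The closest theoretical work is \cite{gift}, from which we take the layered noise model and the inference-only interface.
Its guarantee is a strict decrease of the loss, without a bound on the remaining gap or on the number of passes.
For quantum processors, Gong and Hu \cite{gonghu} prove efficient self-calibration within a locally convex region, and convergence to local minima outside it.
We know of no earlier global guarantee, with cost polynomial in the depth, for calibrating a noisy nonlinear ONN from its output.

\paragraph{Self-configuring optics}
Linear interferometer meshes can be configured one element at a time by null measurements \cite{miller,pai}, even without internal detectors \cite{hamerly}.
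Algorithm~\ref{alg} shares the idea of progressive nulling.
Those methods use linearity and unitarity, which noisy nonlinear layers do not have.

\paragraph{Learning circuits by intervention}
Saturating a neuron imitates the value injection queries of Angluin, Aspnes, Chen and Wu \cite{angluin}.
Such queries learn Boolean probabilistic circuits of constant fan-in and logarithmic depth in polynomial time \cite{angluin2}.
In our setting the graph is known and the weights can be changed, which lets us build the path to the output at any depth and fan-in.
Kyriienko, Umeano and Holmes \cite{kyriienko} give numerical evidence that adaptivity helps exponentially in a quantum circuit recompilation problem, in the spirit of Theorem~\ref{thm:rounds}.

\paragraph{Tools}
Restoring a bit by majority votes is due to von Neumann \cite{vonneumann}.
Linearizing a one-bit measurement with a random threshold is known as dithering \cite{schuchman,dirksen}.
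Lemma~\ref{lem:stability} is a form of the moment comparison of Gaussian mixtures; see \cite{wuyang}.
The lower bounds use inequalities from \cite{barnes,gill,witsenhausen}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Modeling an imperfect ONN}

Let $L\ge2$.
Layers $0,\dots,L-1$ have width $n$, and layer $L$ has width $1$.
For $x\in[-1,1]^n$, put
\begin{align}
A^{(0)}&=x+N^{\mathrm a,(0)},
&
Z^{(\ell)}&=W^{(\ell)}A^{(\ell-1)}+b^{(\ell)},
\nonumber\\
A^{(\ell)}_i&=\sigma^{(\ell)}_i\bigl(Z^{(\ell)}_i+N^{\mathrm w,(\ell)}_i\bigr)+N^{\mathrm a,(\ell)}_i
\quad(\ell<L),
&
\Phi&=Z^{(L)}+N^{\mathrm w,(L)} .
\end{align}
The weights are $W^{(\ell)}_{ij}=g^{(\ell)}_{ij}(u^{(\ell)}_{ij})$ with controls $u^{(\ell)}_{ij}\in[0,1]$, and the biases lie in $[-b_{\max},b_{\max}]$.
The weighting noises $\Nw$ and activation noises $\Na$ are all independent, and are drawn afresh in every pass.
We drop indices when one neuron or weight is under discussion.

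All functions $g,\sigma$ and all noise distributions are unknown.
We know only a constant $\kappa\ge4$ for which the following hold.

\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1}
Each $g:[0,1]\to[-\kappa,\kappa]$ is $\kappa$-Lipschitz, and its range contains $[-2,2]$.
\item\label{A2}
Each $\sigma:\R\to[-1,1]$ is nondecreasing.
The mean response $m(z):=\E\,\sigma(z+\Nw)$ of each hidden neuron is $\kappa$-Lipschitz and satisfies $|m(z)-\sign z|\le\kappa e^{-|z|/\kappa}$.
\item\label{A3}
Each $\Na$ is centered Gaussian, and $N^{\mathrm w,(L)}$ is Gaussian with mean in $[-\kappa,\kappa]$.
Their standard deviations lie in $[1/\kappa,\kappa]$.
\end{enumerate}

The weighting noise of a hidden neuron need not be Gaussian or centered, so it includes any bias offset.
The chips in Theorems~\ref{thm:passes} and~\ref{thm:rounds} satisfy these assumptions with a $\kappa$ that depends only on $s$.

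Write $\TV$ for the total variation distance and $\dW$ for the $1$-Wasserstein distance.
For a hidden neuron, let $Q_z$ be the law of $\sigma(z+\Nw)+\Na$, and let $Q_\pm$ be the law of $\pm1+\Na$.
Shifting $\Na$ by $t$ changes its law by at most $\kappa|t|$ in total variation.
Monotonicity gives $\E|\sigma(z+\Nw)-\sigma(z'+\Nw)|=|m(z)-m(z')|$.
Hence
\begin{equation}
\label{eq:kernel}
\TV(Q_z,Q_{z'})\le\kappa^2|z-z'|,
\qquad
\TV(Q_z,Q_{\sign z})\le\kappa^2e^{-|z|/\kappa}.
\end{equation}

\subsection{Modeling physical limitations}

Let $q:=p/\delta$ in Theorem~\ref{thm:program}, and $q:=p/\eps$ in Corollary~\ref{cor} and Theorem~\ref{thm:twin}.
Let $K$ be a sufficiently large constant depending only on $\kappa$, and put
\[
\lambda:=K\log q,
\qquad
B:=\lambda\sqrt n .
\]

\begin{enumerate}[label=\textup{(B\arabic*)}]
\item\label{B1} The width satisfies $n\ge K\log L$.
\item\label{B2} The bias range satisfies $b_{\max}\ge B$.
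\end{enumerate}

An uncalibrated weighted sum of $n$ random signs has order $\sqrt n$.
Requirement \ref{B2} says that a bias can outweigh it.

Up to its constant, \ref{B1} is necessary for a deep chip to be of any use.
This follows from the Doeblin argument of \cite{maass}.
The laws of $v+\Na$, $v\in[-1,1]$, share a component of mass $c_0>0$, so the output laws for any two inputs are within distance $(1-c_0^n)^{L-1}$.
This bound holds for all settings, and it tends to zero with $L$ if $n\le\log L/(2\log(1/c_0))$.

\subsection{Modeling \emph{in situ} fine-tuning}

In a \emph{pass}, a procedure chooses $(x,u,b)$ and observes one sample of $\Phi$.
A \emph{round} is a batch of passes that are all chosen before any of their outputs is seen.
A \emph{setting} is a pair $(u,b)$.

Outside Section~\ref{sec:lower}, the constants $c,C>0$ depend only on $\kappa$, and not on $K$.
By \ref{B1}, the numbers $n$, $q$ and $\lambda$ exceed any such constant once $K$ is large.
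We call a quantity \emph{negligible} if it is at most $q^Ce^{-c\lambda}$.
A sum of $(\lambda q)^C$ negligible quantities is negligible, and a negligible quantity is below any fixed power of $1/q$ once $K$ is large.

We repeatedly couple two networks one neuron at a time.
The probability that such a coupling fails is at most the sum, over neurons, of the expected total variation distance between the two conditional laws.
The expectation may be taken under either network.

\section{Analysis of backward calibration}

\subsection{Isolating one neuron}

A pass \emph{probes} neuron $(\ell,i)$ if it drives layers $0,\dots,\ell$ as follows.
Fix all controls.
Draw independent uniform signs $a^{(k)}_j$ for $0\le k\le\ell$, and set $x=a^{(0)}$ and $b^{(k)}_j=Ba^{(k)}_j$.
We call these inputs and neurons \emph{clamped}.
There are at most two exceptions.
\begin{itemize}
\item
The probed neuron receives a bias of our choice, which may depend on $a^{(\ell-1)}$ and on independent randomness.
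\item
One neuron or input of layer $\ell-1$ may be \emph{held}, that is, clamped with a prescribed sign.
Alternatively, one neuron of that layer may be \emph{free}, that is, given a bias independent of everything else.
\end{itemize}
In the corresponding \emph{ideal} pass, each clamped or held neuron outputs exactly its sign plus its activation noise.
All other neurons work as usual.

\begin{lemma}
\label{lem:clamp}
For any weights in $[-\kappa,\kappa]$, a probe and its ideal version can be coupled so that they differ with negligible probability.
\end{lemma}

\begin{proof}
Consider the weighted sum entering a clamped or held neuron in the ideal pass.
It consists of at most $n$ independent centered terms with bounded sub-Gaussian norm, and at most one further term bounded by $\kappa(1+|\Na|)$.
Its absolute value thus exceeds $B/2$ with probability at most $Ce^{-c\lambda^2}$.
Otherwise the pre-activation has the intended sign and absolute value at least $B/2$, and \eqref{eq:kernel} applies.
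Now sum over the neurons.
\end{proof}

All our procedures use at most $(\lambda q)^C$ passes.
From now on we may therefore treat every probe as ideal.

\subsection{Why the calibrated layers act as a detector}

Call a weight \emph{on} if it lies in $[1/2,3/2]$, and \emph{off} if its absolute value is at most $n^{-1/2}$.
For $\ell<L$, the layers above $\ell$ are in \emph{readout mode} for neuron $(\ell,i)$ if:
\begin{itemize}
\item
in layer $\ell+1$, column $i$ is on, all other weights are off, and all biases equal one fresh uniform variable $t\in[-\lambda,\lambda]$;
\item
in layers $\ell+2,\dots,L$, all weights are on and all biases are zero.
\end{itemize}
For $\ell=L$ there is nothing to set.
Every probe below uses readout mode, with the same stored controls each time.
Let $Y:=\sign\Phi$.

\begin{lemma}
\label{lem:detector}
For each neuron $(\ell,i)$ there are numbers $\alpha$ and $\beta\ge1/(4\lambda)$, and a random variable $\Theta$ with continuous distribution function $F$, such that in any probe of this neuron
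\begin{equation}
\label{eq:detector}
\E\bigl[Y\,\big|\,\text{layers }0,\dots,\ell-1\text{ and }b^{(\ell)}_i\bigr]
=\alpha+\beta F\bigl(Z^{(\ell)}_i\bigr).
\end{equation}
The triple $(\alpha,\beta,F)$ does not depend on the weights of layers $1,\dots,\ell$.
Moreover,
\begin{equation}
\label{eq:theta}
\Pr(|\Theta|>z)\le C\lambda e^{-z/\kappa}\quad(z\ge0),
\qquad
\E|\Theta|\le C\log q .
\end{equation}
\end{lemma}

\begin{proof}
For $\ell=L$, take $\alpha=-1$, $\beta=2$, and $\Theta$ distributed as $-N^{\mathrm w,(L)}$.
Let $\ell<L$, and let $\psi(z)$ be the mean of $Y$ when the pre-activation vector $Z^{(\ell+1)}$ is set to $z$.
The later weights are positive and the activation functions are nondecreasing, so $\psi$ is nondecreasing in each coordinate.
We claim that
\begin{equation}
\label{eq:wire}
\psi(z)\ge\tfrac12\ \text{ if }\min_kz_k\ge\lambda/2,
\qquad
\psi(z)\le-\tfrac12\ \text{ if }\max_kz_k\le-\lambda/2 .
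\end{equation}
The two cases are symmetric, and for $\ell+1=L$ they follow from \ref{A3}.
Otherwise, in the first case, \eqref{eq:kernel} couples layer $\ell+1$ with $\one+\Na$ up to negligible probability.
If a layer equals $\one+\Na$, then each pre-activation of the next layer is Gaussian with mean at least $n/2$ and variance at most $Cn$.
It exceeds $n/4$ except with probability $e^{-cn}$.
By \eqref{eq:kernel}, all later hidden layers can thus be coupled with $\one+\Na$, and $Y=1$, except with further probability $CDe^{-cn}$.
By \ref{B1} the total error probability is below $1/4$, which proves \eqref{eq:wire}.

The other neurons of layer $\ell$ are clamped, so they are independent of the earlier layers.
The left side of \eqref{eq:detector} is therefore $h(Z^{(\ell)}_i)$, where $h(z)=\int\phi\dd Q_z$ and $\phi(v)$ is the mean of $Y$ when $A^{(\ell)}_i$ is set to $v$.
Column $i$ is positive, so $\phi$ and $h$ are nondecreasing.
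By \eqref{eq:kernel}, $h$ is continuous and lies within $2\kappa^2e^{-|z|/\kappa}$ of its limit $h(\pm\infty)=\int\phi\dd Q_\pm$ when $\pm z>0$.
Put $\alpha=h(-\infty)$, $\beta=h(\infty)-\alpha$ and $F=(h-\alpha)/\beta$.

To bound $\beta$, let $V=W^{(\ell+1)}A^{(\ell)}$ with $A^{(\ell)}_i=-1+\Na$.
Changing this $-1$ to $+1$ raises every coordinate of $V$ by at least $1$.
Hence
\begin{align*}
\beta
&\ge\E\bigl[\psi(V+(t+1)\one)-\psi(V+t\one)\bigr]\\
&=\frac1{2\lambda}\,
\E\Bigl[\int_\lambda^{\lambda+1}\psi(V+y\one)\dd y-\int_{-\lambda}^{-\lambda+1}\psi(V+y\one)\dd y\Bigr].
\end{align*}
The last bracket is nonnegative, and by \eqref{eq:wire} it is at least $1$ when $\|V\|_\infty\le\lambda/4$.
That event has probability at least $1/2$, because the other columns are off and so each coordinate of $V$ has bounded sub-Gaussian norm.
Thus $\beta\ge1/(4\lambda)$.

The tail bound in \eqref{eq:theta} follows.
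Integrating it gives $\E|\Theta|\le C\log\lambda$.
This is at most $C\log q$, since $q\ge n\ge K\log2$.
\end{proof}

Below, $\Theta$ is always taken independent of everything else.

\subsection{Tuning one row}
\label{sec:tune}

Fix a neuron $(\ell,i)$.
Write $W\in\R^n$ for its current row of weights, and $a=a^{(\ell-1)}$.
One experiment compares all entries of $W$ with a reference vector at once.

\begin{lemma}
\label{lem:compare}
Let $v\in\R^n$, $\Delta=W-v$ and $R\ge16\lambda+8\|\Delta\|_2+8\kappa\|W\|_2$.
Probe the neuron with layer $\ell-1$ fully clamped and with bias $\tau-v\cdot a$, where $\tau$ is uniform on $[-R,R]$.
Then for every $j$,
\[
\sign(\Delta_j)\,\E[Ya_j]\ge\frac{|\Delta_j|}{16\lambda R}.
\]
\end{lemma}

\begin{proof}
The pre-activation is $\Delta_ja_j+V+\tau$, where $V=\sum_{k\ne j}\Delta_ka_k+W\cdot N^{\mathrm a,(\ell-1)}$ is independent of $a_j$ and $\tau$.
By \eqref{eq:detector},
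\begin{align*}
\sign(\Delta_j)\,\E[Ya_j]
&=\tfrac\beta2\,\E\bigl[F(V+\tau+|\Delta_j|)-F(V+\tau-|\Delta_j|)\bigr]\\
&=\tfrac\beta2\,\Pr\bigl(|\Theta-V-\tau|\le|\Delta_j|\bigr).
\end{align*}
We have $\E V^2\le(R/8)^2$ and $\E|\Theta|\le\lambda\le R/16$.
So $|V|$ and $|\Theta|$ are both at most $R/4$ with probability at least $1/2$.
On that event, the interval of radius $|\Delta_j|\le R/8$ around $\Theta-V$ lies inside $[-R,R]$, and $\tau$ falls in it with probability $|\Delta_j|/R$.
Now use $\beta\ge1/(4\lambda)$.
\end{proof}

The range $R$ can shrink as the row approaches its target.
To make use of this, the next procedure never runs a fine test while some entry of the row is far from its target.

\begin{lemma}[\textsc{Tune}]
\label{lem:tune}
Let $w\in[-1,1]^n$ and $q^{-11}\le\delta'\le1/2$.
If readout mode is available for $(\ell,i)$, then one can find controls with $\|W-w\|_\infty\le\delta'$, except with negligible probability.
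This takes at most $C\lambda^3$ rounds and
\[
C\lambda^8\bigl(n+(1+\|w\|_2^2)/\delta'^2\bigr)
\]
passes.
\end{lemma}

\begin{proof}
\emph{A test at scale $\eta$.}
Suppose that $\|W-w\|_\infty\le\eta\le2\kappa$.
Apply Lemma~\ref{lem:compare} to each of $v=w\pm(\eta/3)\one$, with $R=C(\lambda+\|w\|_2+\eta\sqrt n)$.
Here $R\le B/2$, and $|v\cdot a|\le B/2$ except with negligible probability.
Clipping the bias to its allowed range thus has a negligible effect.
Average $Ya_j$ over $C\lambda^3R^2/\eta^2$ passes.
By Hoeffding's inequality, except with negligible probability, the average has the sign of $W_j-v_j$ whenever $|W_j-v_j|\ge\eta/6$.
We work on this event.

Label $j$ \emph{high} if $W_j$ is found above $w_j+\eta/3$, \emph{low} if it is found below $w_j-\eta/3$, and \emph{close} otherwise.
These labels imply $W_j>w_j$, $W_j<w_j$ and $|W_j-w_j|\le\eta/2$, respectively.
The test takes one round and at most
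\begin{equation}
\label{eq:test}
C\lambda^5\bigl(n+(1+\|w\|_2^2)/\eta^2\bigr)
\end{equation}
passes.

\emph{Stages.}
Let $\eta_k=2\kappa\,2^{-k}$.
Stage $k$ starts with controls $u^*$ whose errors $|g_j(u^*_j)-w_j|$ are at most $\eta_k$, and finds controls whose errors are at most $\eta_{k+1}$.
For $k=0$, any $u^*$ will do.

\emph{Classifying a candidate $u$ in stage $k$.}
Initially all coordinates are undecided.
Run tests at the scales $\eta_0,\dots,\eta_k$ in turn, using $u_j$ in the undecided coordinates and $u^*_j$ in the others.
An undecided coordinate that is labeled high or low becomes decided and keeps that label.
Each test meets its precondition.
Indeed, a decided coordinate has error at most $\eta_k$, and an undecided one was close at the previous scale, if there was one.
Coordinates that are never decided are labeled close, and for them $u_j$ has error at most $\eta_{k+1}$.

\emph{Searching in stage $k$.}
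Classify the candidates $y\one$, for $y$ in a grid of $[0,1]$ with spacing $1/\lceil\kappa\rceil$.
By \ref{A1}, each $g_j$ is at least $3/2$ at one grid point and at most $-3/2$ at another.
So for each $j$ we obtain either a close control, which we keep, or both a high and a low control.
In the latter case, bisect between the two, for all $j$ simultaneously.
Stop in a coordinate when its midpoint is close.
After $k$ halvings, each remaining interval has length at most $2^{-k}$ and contains a solution of $g_j(u)=w_j$.
Either endpoint then has error at most $\kappa2^{-k}=\eta_{k+1}$.

Stop as soon as $\eta_{k+1}\le\delta'$.
There are at most $\lambda$ stages, and stage $k$ uses at most $C(k+1)^2$ tests, all at scales above $\delta'$.
The claim follows from \eqref{eq:test}.
\end{proof}

\subsection{Proofs of the upper bounds}

\subsubsection{Proof of Theorem~\ref{thm:program}}

Use downward induction on $\ell$.
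When layer $\ell$ is reached, an on control and an off control have been stored for every weight above it.
Readout mode is therefore available for each of its neurons, and Lemma~\ref{lem:tune} applies to all three calls of \textsc{Tune}.
The first two calls supply the on and off controls of layer $\ell$, and each costs at most $C\lambda^8n$ passes.
The third costs at most $C\lambda^8(n+(1+\|w^{(\ell)}_i\|_2^2)/\delta^2)$ passes.
Summing over the $D$ neurons gives \eqref{eq:cost}.

The neurons of one layer do not need each other's results, so a layer takes at most $C\lambda^3$ rounds.
The total failure probability is negligible, and hence below $1/p$.
\qed

\subsubsection{Proof of Theorem~\ref{thm:twin}}
\label{sec:twin}

Let $\zeta:=q^{-10}$.
For a probe of neuron $(\ell,i)$ with row $W$, define
\[
X:=\Theta-W\cdot A^{(\ell-1)} .
\]
If the bias $b$ of the probed neuron is independent of $X$, then \eqref{eq:detector} reads
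\begin{equation}
\label{eq:cdf}
\E Y=\alpha+\beta\,\Pr(X\le b).
\end{equation}
Sweeping the bias thus reveals the law of $X$.
We need two lemmas, which are proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:law}
Fix the controls and the way in which layers $0,\dots,\ell-1$ are driven.
With $C\lambda^3B^7/\zeta^3$ passes one can find a finitely supported $\widehat X$ such that, except with negligible probability, $\dW(X,\widehat X)\le\zeta$, and the means and the variances of $X$ and $\widehat X$ differ by at most $\zeta$.
\end{lemma}

\begin{lemma}
\label{lem:stability}
Let $\Lambda\ge1$ and $s\in[1/\kappa,\kappa]$.
Let $\nu,\nu'$ be laws on $[-1,1]$ whose characteristic functions differ by at most $\eta$ on $[-1/\Lambda,1/\Lambda]$.
Then for every integer $k\ge1$,
\[
\TV\bigl(\nu*\Normal(0,s^2),\,\nu'*\Normal(0,s^2)\bigr)
\le\eta\,(C\Lambda\sqrt k)^k+(C/\sqrt k)^k .
\]
\end{lemma}

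First run Algorithm~\ref{alg} with target $0$ and accuracy $\zeta/n$, as Lemma~\ref{lem:tune} permits.
Readout mode is now available for every neuron, and any row can be \emph{zeroed} to accuracy $\zeta/n$.

\paragraph{Step 1: Response curves}
Probe $(\ell,i)$ with any row $W$, and hold $(\ell-1,j)$ first at $-1$ and then at $+1$.
The two means of $X$ differ by $2W_j$.
Lemma~\ref{lem:law} thus measures $W_j$ to within $\zeta$.
Repeating this on a grid of controls with spacing $\zeta$ gives, for every weight, a curve $\hat g$ with $\|\hat g-g\|_\infty\le C\zeta$.

\paragraph{Step 2: Noise levels}
Let $s$ be the standard deviation of $N^{\mathrm a,(\ell-1)}_j$.
Hold $(\ell-1,j)$ at $+1$.
Probe $(\ell,1)$ once with all its weights off, and once with weight $j$ switched on.
The variance of $X$ increases by $(W_{\mathrm{on}}^2-W_{\mathrm{off}}^2)s^2$, where $W_{\mathrm{on}}$ and $W_{\mathrm{off}}$ are the two values of weight $j$.
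The factor in parentheses is at least $1/8$, and Step~1 gives it to within $C\zeta$.
We obtain $\hat s$ with $|\hat s-s|\le C\zeta$.

For the output noise, zero the last row and set its bias to zero.
Then $\Phi$ differs from $N^{\mathrm w,(L)}$ by a term of sub-Gaussian norm at most $C\zeta$.
The sample mean and sample standard deviation of $\lambda/\zeta^2$ outputs estimate both parameters to within $C\zeta$, except with negligible probability.

\paragraph{Step 3: Neurons}
Fix a hidden neuron $(\ell-1,j)$ and a multiple $z\in[-B,B]$ of $\zeta$.
Let $S_z=\sigma(z+\Nw)$ be its response, before the activation noise is added.
Probe $(\ell,1)$ with weight $j$ on and its other weights off.
Let $X_+$ be the variable $X$ when $(\ell-1,j)$ is held at $+1$.
Let $X_z$ be the variable $X$ when $(\ell-1,j)$ is free, with its row zeroed and with bias $z$.
In law,
\[
X_z=X_++W_j(1-S),
\]
where $S$ is independent of $X_+$.
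Since the row is zeroed, \ref{A2} gives $\dW(S,S_z)\le C\zeta$.

Estimate both laws with Lemma~\ref{lem:law}.
Among all $\widehat S$ that are supported on the multiples of $\zeta$ in $[-1,1]$ and independent of the other variables, minimize
\[
\dW\bigl(\widehat X_++\widehat W_j(1-\widehat S),\,\widehat X_z\bigr).
\]
This is a linear program of polynomial size, because $\dW$ is the $L^1$ distance between distribution functions.
Rounding $S$ shows that the minimum is at most $C\zeta$.
By the triangle inequality, the minimizer satisfies
\[
\dW\bigl(X_++W_j(1-\widehat S),\,X_++W_j(1-S_z)\bigr)\le C\zeta .
\]
Testing against the $2|\xi|$-Lipschitz function $y\mapsto e^{-\mathrm i\xi y/W_j}$ yields
\[
\bigl|\E e^{-\mathrm i\xi X_+/W_j}\bigr|\cdot
\bigl|\E e^{\mathrm i\xi\widehat S}-\E e^{\mathrm i\xi S_z}\bigr|\le C\zeta|\xi| .
\]
The other weights are off, so $\E|X_+|\le C\log q$ by \eqref{eq:theta}.
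The first factor is thus at least $1/2$ for $|\xi|\le1/\Lambda$, where $\Lambda=C\log q$.

Apply Lemma~\ref{lem:stability} with $\eta=C\zeta$ and $k=\lceil5\log q/\log\log q\rceil$.
As $q\to\infty$,
\[
(C\Lambda\sqrt k)^k=q^{15/2+o(1)}
\quad\text{and}\quad
(C/\sqrt k)^k=q^{-5/2+o(1)} .
\]
Let $\widehat Q_z$ be the law of $\widehat S$ plus independent $\Normal(0,\hat s^2)$ noise.
Since $\zeta=q^{-10}$, we conclude that
\begin{equation}
\label{eq:neuron}
\TV(\widehat Q_z,Q_z)\le Cq^{-2}.
\end{equation}
For any other $z\in\R$, define $\widehat Q_z$ through the nearest grid point.
By \eqref{eq:kernel}, the bound \eqref{eq:neuron} then holds for all real $z$.

\paragraph{Step 4: The twin}
Let $\widehat M$ be the network with response curves $\hat g$, hidden neurons $\widehat Q$, and the estimated input and output noise.
Fix any $(x,u,b)$, and suppose that a layer takes the same value $A$ in both networks.
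Then corresponding pre-activations in the next layer differ by at most $C\zeta\|A\|_1$.
By \eqref{eq:kernel}, \eqref{eq:neuron} and Step~2, the conditional laws of corresponding neurons differ by at most $C(q^{-2}+\zeta\|A\|_1)$.
For every setting, $\E\|A\|_1\le Cn$.
Coupling the $n$ inputs and the $D$ neurons one at a time gives
\[
\TV(\Phi,\widehat M)\le C(D+n)(q^{-2}+n\zeta)\le Cp/q^2\le\eps .
\]

We applied Lemma~\ref{lem:law} at most $C\lambda p/\zeta$ times.
Since $n^2\le p\le q$, the number of passes is $\tO(q^{43})$.
The total failure probability is negligible.
\qed

\medskip
Corollary~\ref{cor} is proved in Appendix~\ref{app:cor}.
Appendix~\ref{app:crosstalk} shows that the weights can still be set at polynomial cost when the controls within a layer suffer from crosstalk.

\section{Limits of \emph{in situ} fine-tuning}
\label{sec:lower}

In this section, $c,C>0$ depend only on $s$.

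\subsection{Proof of Theorem~\ref{thm:passes}}

Set the offsets of the last layer to zero.
Let $\theta\in\R^{p'}$ collect the others, where $p'=(L-1)n^2\ge p/2$.
From the returned controls $\hat u$, form $\hat\theta=w-6\hat u+3$ entrywise, and clip it to $[-10\delta,10\delta]$.
When the procedure succeeds, $\|\hat\theta-\theta\|_\infty\le\delta$.

We help the procedure by revealing all activation noises after each pass.
Condition on the past, on the current query, and on the activation noises of the current pass.
Then $\Phi$ is the sum of a known constant, a term of absolute value at most $3n$, and independent $\Normal(0,s^2)$ noise.
Let $V=(Z^{(\ell)}+N^{\mathrm w,(\ell)})_{\ell<L}$.
The channel from $V$ to $\Phi$ does not depend on $\theta$, and its capacity is at most
\[
I_0:=\tfrac12\log(1+9n^2/s^2)\le C\log n .
\]

\paragraph{The term $p$}
Draw $\theta$ uniformly from $\{\pm2\delta\}^{p'}$.
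A successful run identifies $\theta$, and each pass gives at most $I_0$ nats of information about it.
By Fano's inequality, $TI_0\ge(0.99p'-1)\log2$.

\paragraph{The term $D/\delta^2$}
Under the same conditioning, the score $U$ of $V$ with respect to $\theta$ has entries
$U^{(\ell)}_{ij}=A^{(\ell-1)}_jN^{\mathrm w,(\ell)}_i/s^2$.
Put
\[
\Gamma:=s^{-2}\max_{\ell}\bigl(\sqrt n+\|N^{\mathrm a,(\ell)}\|_2\bigr)^2 .
\]
Let $v\in\R^{p'}$.
Given the earlier layers, the contribution of layer $\ell$ to $v\cdot U$ is centered Gaussian with variance at most $\Gamma\|v^{(\ell)}\|_2^2$.
Hence $\E e^{v\cdot U}\le e^{\Gamma\|v\|_2^2/2}$.

Barnes and \"Ozg\"ur \cite[Theorem~1]{barnes} prove that under this bound, the Fisher information matrix of $\Phi$ has trace at most $2\Gamma I(V;\Phi)$.
Their regularity conditions hold here, because the density of $V$ is a product of Gaussian densities whose means are linear in $\theta$ with bounded coefficients, and the channel density is bounded.
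Gaussian concentration gives $\E\Gamma\le C(n+\log L)\le Cn$.
The scores of successive passes are martingale differences.
The Fisher information matrix $\mathcal I$ of all observations therefore satisfies
\[
\operatorname{tr}\mathcal I\le CTn\log n .
\]

Give the entries of $\theta$ independent priors with density proportional to $\cos^2(\pi\theta_j/(20\delta))$ on $[-10\delta,10\delta]$.
This prior has Fisher information $\pi^2/(100\delta^2)$.
The van Trees inequality \cite{gill} states that
$\E(\hat\theta_j-\theta_j)^2\ge(\E\,\mathcal I_{jj}+\pi^2/(100\delta^2))^{-1}$.
On the other hand, $\E(\hat\theta_j-\theta_j)^2\le\delta^2+0.01(20\delta)^2=5\delta^2$.
Thus $\E\,\mathcal I_{jj}\ge1/(10\delta^2)$ for each $j$.
Summing over $j$ gives $CTn\log n\ge p'/(10\delta^2)$, and $p'/n\ge D/2$.
\qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

Let $S^{(\ell)}=\sign(Z^{(\ell)}+N^{\mathrm w,(\ell)})\in\{\pm1\}^n$.
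The activation noise is symmetric.
So the chip has the same output law as a network with the known weights $2\cos(\pi u)$, in which layer $\ell$ outputs $\gamma^{(\ell)}\odot S^{(\ell)}+N^{\mathrm a,(\ell)}$.
Here $\odot$ is the entrywise product.

\paragraph{Each unknown layer contracts}
Fix a query $(x,u,b)$ and $y\in\R$.
Let $H_\ell(a)$ be the density of $\Phi$ at $y$ when $\gamma^{(\ell)}\odot S^{(\ell)}$ is replaced by $a\in\{\pm1\}^n$.
It depends on the signs only through $\gamma^{(\ell+1)},\dots,\gamma^{(L-1)}$, and it does not depend on $x$.
Write $\bar H_\ell$ and $\Var H_\ell$ for its mean and variance under a uniform $a$.

As functions of $y$, the $H_{L-1}(a)$ are Gaussian densities with a common variance of at least $s^2$, and their means lie in an interval of length $4n$.
So $f(y):=\max_aH_{L-1}(a)$ satisfies
\begin{equation}
\label{eq:envelope}
\int f(y)\dd y\le1+2n/s,
\qquad
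0\le H_\ell(a)\le f(y)\quad\text{for all }\ell,a .
\end{equation}

Let $a$ be uniform and let $N\sim\Normal(0,s^2\mathrm I_n)$.
The maximal correlation $\varrho$ of $a_1$ and $a_1+N_1$ satisfies $\varrho^2=\E[\E[a_1\mid a_1+N_1]^2]<1$.
By Witsenhausen's theorem \cite{witsenhausen}, the maximal correlation of a vector of independent pairs is the largest of the individual ones.
Therefore, for every bounded $\phi$,
\[
\Var\E[\phi(a+N)\mid a]\le\varrho^2\Var\phi(a+N).
\]
Let $S'$ be the value of $S^{(\ell+1)}$ when layer $\ell$ outputs $a+N$.
Take $\phi(a+N)=\E[H_{\ell+1}(\gamma^{(\ell+1)}\odot S')\mid a+N]$.
By Jensen's inequality,
\[
\Var H_\ell\le\varrho^2\,\E\bigl(H_{\ell+1}(\gamma^{(\ell+1)}\odot S')-\bar H_{\ell+1}\bigr)^2 .
\]
Neither $S'$ nor $H_{\ell+1}$ depends on $\gamma^{(\ell+1)}$.
Averaging over $\gamma^{(\ell+1)}$ makes $\gamma^{(\ell+1)}\odot S'$ uniform, so
\begin{equation}
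\label{eq:contract}
\E_{\gamma^{(\ell+1)}}\Var H_\ell\le\varrho^2\Var H_{\ell+1}
\qquad(1\le\ell\le L-2).
\end{equation}

\paragraph{Each round reveals at most one block}
Let $k=\lfloor(L-1)/(r+1)\rfloor$.
We may assume that $k\ge1$, since otherwise \eqref{eq:rounds} is trivial.
For $t=1,\dots,r+1$, put $\ell_t=L-tk$, and let block $t$ consist of the signs in layers $\ell_t,\dots,\ell_t+k-1$.
Regard the final evaluation, on a fresh labeled example, as one more pass in round $r+1$.

Consider a surrogate experiment in which each query of round $t$ is answered from the density $y\mapsto\bar H_{\ell_t}$.
These answers depend only on blocks $1,\dots,t$.
By induction, the queries of round $t$, together with blocks $1,\dots,t-1$, are independent of all other signs.
In the last round the answer does not depend on the example.
The surrogate accuracy is therefore exactly $1/2$.

For a query of round $t$, the true density at $y$ is the mean of $H_{\ell_t}(\gamma^{(\ell_t)}\odot S^{(\ell_t)})$ over $S^{(\ell_t)}$.
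The law of $S^{(\ell_t)}$ depends only on the signs below layer $\ell_t$.
On average over $\gamma^{(\ell_t)}$, the true density thus differs from $\bar H_{\ell_t}$ by at most $(\Var H_{\ell_t})^{1/2}$ in absolute value.
Average next over the rest of block $t$.
By Jensen's inequality and $k-1$ applications of \eqref{eq:contract}, the expected absolute difference is at most $\varrho^{k-1}f(y)$.

Integrate over $y$ and use \eqref{eq:envelope}.
In the surrogate experiment, the expected total variation distance between the true and the surrogate answer is at most $(1+2n/s)\varrho^{k-1}$ for each pass.
Coupling the $T+1$ passes one at a time proves \eqref{eq:rounds}.
\qed

\section{Conclusion}

For the chips studied here, the output carries enough information to remove the entire simulation--reality gap, provided that the measurements are adaptive.
The main findings are:
\begin{itemize}
\item
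Setting all weights to accuracy $\delta$ takes $\widetilde\Theta(p+D/\delta^2)$ passes, for targets whose rows have bounded norm.
\item
Polynomially many passes give a twin that is valid for all tasks and settings, even when the response curves, activation functions and weighting noise are unknown.
\item
Nearly one round of feedback per layer is both sufficient and necessary.
\end{itemize}

The results have limits.
We rely on linear bias controls with a large range, on activation functions that saturate at $\pm1$, on Gaussian activation noise, and on a chip that does not drift.
Readout mode needs layers whose weights are all of order one, which a passive unitary mesh cannot provide without gain.
Theorem~\ref{thm:rounds} is proved for threshold neurons, and we do not know whether it holds for $\tanh$.
We have run no simulations, and the logarithmic factors in Theorem~\ref{thm:program} and the exponent in Theorem~\ref{thm:twin} are too large for direct practical use.
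The optimal cost of a twin remains open.

\appendix

\section{Technical details}
\label{app}

\subsection{Proof of Lemma~\ref{lem:law}}

The sum $W\cdot A^{(\ell-1)}$ has sub-Gaussian norm at most $C\sqrt n$.
Together with \eqref{eq:theta}, this shows that $\E[(1+X^2);\,|X|\ge B]$ is negligible.

Let $\zeta'=c\zeta/B^2$.
Take a uniform grid of $[-B,B]$ that includes the endpoints and has spacing between $\zeta'/2$ and $\zeta'$.
At each grid point $b$, use $C\lambda^3/\zeta'^2$ passes to estimate \eqref{eq:cdf} to within $\zeta'/\lambda$.
By Hoeffding's inequality this fails with negligible probability.
The total is at most $C\lambda^3B^7/\zeta^3$ passes.

The endpoints give $\alpha$ and $\alpha+\beta$ to within $2\zeta'/\lambda$.
Since $\beta\ge1/(4\lambda)$, we obtain $\Pr(X\le b)$ to within $C\zeta'$ at every grid point.
Take running maxima, clip to $[0,1]$, and set the last value to $1$.
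These operations preserve the error bound and define the distribution function of a variable $\widehat X$ on the grid.
By monotonicity,
\[
\int_{-B}^B\bigl|\Pr(X\le b)-\Pr(\widehat X\le b)\bigr|\dd b\le CB\zeta' .
\]
Up to negligible terms, $\dW(X,\widehat X)$ and the difference of the means are therefore at most $CB\zeta'$.
The difference of the variances is at most $CB^2\zeta'$.
Now choose $c$ small enough.
\qed

\subsection{Proof of Lemma~\ref{lem:stability}}

Let $f$ be the difference of the two characteristic functions, and let $P$ be its Taylor polynomial of degree $k-1$ at zero.
Both laws live on $[-1,1]$, so $|f(\xi)-P(\xi)|\le2|\xi|^k/k!$ for all real $\xi$.
In particular, $|P|\le\eta+2\Lambda^{-k}/k!$ on $[-1/\Lambda,1/\Lambda]$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|)^k$ at real $|y|\ge1$.
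For complex coefficients, apply this to the real part after a rotation.
Hence for all real $\xi$,
\[
|f(\xi)|\le\eta\bigl(1+(2\Lambda|\xi|)^k\bigr)+4(2|\xi|)^k/k! .
\]
By Fourier inversion, the two densities differ pointwise by at most $\int|f(\xi)|e^{-s^2\xi^2/2}\dd\xi$.
Since $\int|\xi|^ke^{-s^2\xi^2/2}\dd\xi\le(C\sqrt k)^k$ and $k!\ge(k/e)^k$, this is at most
\[
\eta\,(C\Lambda\sqrt k)^k+(C/\sqrt k)^k .
\]
Integrating over $[-1-k,1+k]$ changes only the constant $C$.
Outside that interval, each of the two laws has mass at most $2e^{-k^2/(2\kappa^2)}\le(C/\sqrt k)^k$.
\qed

\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}

Let $\delta=c\eps/(n\sqrt D)$ with $c$ small, so that $D/\delta^2=O(p^2/\eps^2)$.
Run Algorithm~\ref{alg} with target $0$ and accuracy $\delta$.
As in Step~2 of Section~\ref{sec:twin}, $\lambda/\delta^2$ outputs give $s_t$ and the offset of the output neuron to within $Cn\delta$.
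The network $M_s$ has at most $3D$ noise terms.
The Kullback--Leibler divergence between their joint laws at the levels $\hat s$ and $s_t$ is thus at most $CDn^2\delta^2$.
Pinsker's inequality gives (i).

Next consider a hidden neuron $(\ell-1,j)$ with offset $o$.
Its mean response is $m(z)=\bar m(z+o)$, where $\bar m$ is odd.
For $|y|\le\lambda/2$, oddness and \ref{A2} give
\[
\frac1{2\lambda}\int_{-\lambda}^{\lambda}\bar m(t+y)\dd t
=\frac1{2\lambda}\int_{\lambda-y}^{\lambda+y}\bar m(t)\dd t
=\frac y\lambda+O(e^{-c\lambda}).
\]
Switch the row of this neuron off, and leave it free with a bias that is uniform on $[-\lambda,\lambda]$.
Its weighted sum is centered and has bounded sub-Gaussian norm.
Hence $\E A^{(\ell-1)}_j=o/\lambda$, up to a negligible error.

Probe $(\ell,1)$ with weight $j$ on, its other weights off, and an independent bias that is uniform on $[-\lambda,\lambda]$.
The part of $X$ outside this interval is negligible.
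So, up to a negligible error, \eqref{eq:cdf} becomes
\[
\E Y=\alpha+\frac\beta2+\frac{\beta}{2\lambda}\bigl(W_j\,\E A^{(\ell-1)}_j-\E\Theta\bigr).
\]
Let $y_0$ be this mean when $(\ell-1,j)$ is free as above, and let $y_\pm$ be the means when it is held at $\pm1$.
Then $y_+-y_-\ge c/\lambda^2$, and up to a negligible error,
\[
o=\lambda\,\frac{2y_0-y_+-y_-}{y_+-y_-} .
\]
Thus $C\lambda^7/\delta^2$ passes give an estimate $\hat o\in[-\kappa,\kappa]$ with $|\hat o-o|\le\delta$.
Over all neurons, this costs $\tO(p^2/\eps^2)$ passes.

Finally, tune the weights to $w$ with accuracy $\delta$, and use the biases $b-\hat o$.
By \eqref{eq:cost}, the cost is as stated in (ii).
By the chain rule, the Kullback--Leibler divergence between the chip and $M_{s_t}(x,w,b)$ is at most
\[
\sum_{\ell,i}\frac{\E\bigl((W^{(\ell)}_i-w^{(\ell)}_i)\cdot A^{(\ell-1)}+o^{(\ell)}_i-\hat o^{(\ell)}_i\bigr)^2}{2s_t^2}
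\le CDn^2\delta^2 .
\]
Here we used $\E\|A^{(\ell-1)}\|_1^2\le Cn^2$.
Pinsker's inequality gives (ii).
All failure probabilities above are negligible.
\qed

\subsection{Crosstalk within a layer}
\label{app:crosstalk}

\begin{proposition}
Replace \ref{A1} by $W^{(\ell)}=u^{(\ell)}+E_\ell(u^{(\ell)})$, with controls in $[-3,3]$.
Here each $E_\ell$ is an unknown function of all controls of layer $\ell$, which is bounded by $1$ and $\frac12$-Lipschitz in the entrywise maximum norm.
Under the other assumptions of Theorem~\ref{thm:program}, a number of passes polynomial in $p/\delta$ sets every weight within $\delta$ of its target, with probability at least $1-1/p$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:clamp}, \ref{lem:detector} and~\ref{lem:law} use only the values of the weights, and not the way in which they are controlled.
Suppose that readout mode is available for every neuron of layer $\ell$.
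Step~1 of Section~\ref{sec:twin} then measures $W^{(\ell)}$, at any controls $u$, with entrywise error at most $\zeta=q^{-10}$.

For a target matrix $w$ with entries in $[-1,1]$, replace $u$ by $u'=u-(\widehat W-w)$.
Then $u'=w-E_\ell(u)+\xi$ with $\|\xi\|_\infty\le\zeta$, so $u'$ is admissible.
Its error is $E_\ell(u')-E_\ell(u)+\xi$.
An error of size $\eta$ thus becomes one of size at most $\eta/2+2\zeta$.
After $C\log q$ updates, the error is at most $5\zeta\le\min\{\delta,n^{-1/2}\}$.

Apply this to the desired weights, to the all-ones matrix, and to the $n$ matrices with one column of ones and zeros elsewhere.
Storing these controls makes readout mode available for layer $\ell-1$, and downward induction completes the proof.
\end{proof}

\end{document}
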